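# Bounding the Soft Q-Function with a Single Backup

Claude

*Autonomous unpublished manuscript*

## Abstract

An estimate of a value function, however poor, carries exact information about the optimal one. Adamczyk, Makarenko, Tiomkin and Kulkarni (2024) made this precise for soft $Q$-learning, deriving double-sided bounds on the optimal value function from any bounded function. We prove their theorem at full strength by applying the Bellman operator once, to an inequality that holds by definition. The proof gives both bounds together, on arbitrary state and action spaces. It uses no auxiliary task, induction, limit, contraction estimate or comparison principle.

## 1 Introduction

In value-based reinforcement learning (RL), an agent nearly always holds some estimate $Q$ of the optimal action-value function $Q^*$. The estimate may come from an earlier task or from the current training run. Its error $Q^*-Q$ is unknown, but its Bellman residual can be computed without solving the task. Theorem 1 of Adamczyk et al. (2024), the main result of that paper, turns the extreme values of this residual into pointwise bounds on $Q^*$. Those authors use the bounds to clip $Q$-values during training.

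Their proof identifies the error with the optimal value function of another task, which it then bounds by induction. The inequality is also the entropy-regularized form of the bounds of MacQueen (1966) and Porteus (1971). The classical proofs of those bounds are shorter, but they too pass through intermediate results.

How much of this work does the theorem require? **We show that one Bellman backup is enough.** The function $Q^*$ lies between two constant shifts of $Q$. Backing up this statement gives an inequality of the desired form, and that same inequality bounds the two unknown constants.

**Main contributions**

1. A proof of the double-sided bounds from a single backup, with no appeal to outside results.
2. A proof that clipped value iteration converges, read off from the same inequality.

## 2 Preliminaries

An entropy-regularized Markov decision process (MDP) is a tuple $\langle \mathcal S,\mathcal A,p,r,\gamma,\beta,\pi_0\rangle$. The state space $\mathcal S$ and action space $\mathcal A$ are nonempty measurable spaces, discrete or continuous. The dynamics $p(\cdot|s,a)$ and the prior policy $\pi_0(\cdot|s)$ are probability kernels. The reward $r$ is bounded, $\gamma\in[0,1)$, and $\beta>0$. We write $H=(1-\gamma)^{-1}$.

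All functions are measurable, and inequalities between functions are pointwise. Infima, suprema and the supremum norm $\|\cdot\|$ are taken over $\mathcal S\times\mathcal A$.

The soft Bellman operator, or *backup*, acts on a bounded function $F$ by

$$
BF(s,a)\doteq r(s,a)+\frac{\gamma}{\beta}\,\mathbb E_{s'\sim p(\cdot|s,a)}\log \mathbb E_{a'\sim\pi_0(\cdot|s')}\,e^{\beta F(s',a')}. \tag{1}
$$

The result is again bounded, since $\|BF\|\le\|r\|+\gamma\|F\|$. As in Adamczyk et al. (2024, Equation 1), the optimal value function is the bounded solution of

$$
Q^*=BQ^*. \tag{2}
$$

We use nothing about $Q^*$ beyond its boundedness and Equation 2. In particular, we need neither uniqueness of the solution nor convergence of value iteration.

## 3 Prior Work

Bounds based on the Bellman residual have a long history. We compare the available proofs by three features: i) the intermediate results they need, ii) the auxiliary objects they construct, and iii) their use of induction, series or limits. The classical arguments were written for un-regularized problems, so we paraphrase them in the present notation. We describe the upper bound, writing $\Delta=BQ-Q$ and $M=\sup\Delta$.

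Adamczyk et al. (2024) first invoke Cao et al. (2021) to make $Q$ the optimal value function of an auxiliary task. A theorem of Adamczyk et al. (2023a) then makes $Q^*-Q$ the optimal value function of a second auxiliary task. Their Lemma A bounds this function by induction along value iteration, followed by a limit. An earlier version of the theorem appears in Adamczyk et al. (2023b).

The textbook proof (Bertsekas, 2012) uses two facts: $B$ preserves order, and $B(F+c)=BF+\gamma c$ for constant $c$. Geist et al. (2019, Proposition 2) record both for regularized operators. Induction gives $B^{n+1}Q\le B^nQ+\gamma^nM$, after which one sums over $n$ and uses $B^nQ\to Q^*$. Puterman (1994, Section 6.6) works instead with greedy policies and the positive resolvents $(I-\gamma P)^{-1}$ of their transition matrices.

The barrier method, which goes back to MacQueen (1966), can avoid iteration. One first proves a comparison principle, that $BW\le W$ implies $Q^*\le W$, by examining the largest value of $Q^*-W$. One then checks that the barrier $W=Q+HM$ satisfies its hypothesis. A further backup sharpens $Q^*\le W$ to the required $Q^*\le BW$. The operator is thus used at three separate stages.

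The closest argument is the a posteriori estimate for contractions. Blackwell (1965) proves that operators like $B$ contract by applying them to $F\le G+\|F-G\|$. The triangle inequality then bounds the error in terms of itself, a device that also underlies Palais (2007), and yields

$$
\|Q^*-BQ\|\le\gamma H\|\Delta\|. \tag{3}
$$

This is weaker than the theorem because it forgets the sign of $\Delta$. Recovering the signs takes another step, such as applying Equation 3 to the recentered estimate $Q+H(\inf\Delta+\sup\Delta)/2$. A one-sided version of Blackwell's step is also used in arXiv:2509.19800, to bound the residual of a log-barrier solution in terms of its error.

| Proof | Intermediate results | Auxiliary objects | Induction, series or limit |
|---|---|---|---|
| Adamczyk et al. | two cited theorems, Lemma A | two tasks | yes |
| Iteration | convergence of value iteration | all iterates $B^nQ$ | yes |
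| Resolvent | positivity of resolvents | two greedy policies | yes |
| Barrier | comparison principle | two barriers | no |
| Norm estimate | contraction, Equation 3 | recentered estimate | no |
| **This paper** | **none** | **two numbers** | **no** |

Our proof borrows Blackwell's step and the device of bounding the error in terms of itself. Neither is new, and neither is the inequality. The simplification is to apply them directly to the two signed extremes of $Q^*-Q$, so that one inequality does the work of all three stages of the barrier method. We have not seen the bounds proved in this form, although an argument this short may be folklore.

## 4 Results

We prove the following statement, with the hypotheses and constants of the original.

> **Theorem 1** (Adamczyk et al., 2024). Let $Q^*$ be the optimal value function of an entropy-regularized MDP, and let $Q$ be any bounded function on $\mathcal S\times\mathcal A$. Set
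> $$V(s)\doteq\tfrac1\beta\log\mathbb E_{a\sim\pi_0}e^{\beta Q(s,a)},\qquad \Delta(s,a)\doteq r(s,a)+\gamma\,\mathbb E_{s'\sim p}V(s')-Q(s,a).$$
> Then, at every $(s,a)$,
> $$r(s,a)+\gamma\left(\mathbb E_{s'\sim p}V(s')+\frac{\inf\Delta}{1-\gamma}\right)\le Q^*(s,a)\le r(s,a)+\gamma\left(\mathbb E_{s'\sim p}V(s')+\frac{\sup\Delta}{1-\gamma}\right).$$

The complete proof is in Appendix A. The idea is that if $Q^*$ exceeds $Q$ by at most $u$, then it exceeds $BQ=Q+\Delta$ by at most $\gamma u$. For the smallest such $u$, the residual must make up the difference, so $(1-\gamma)u\le\sup\Delta$.

The same backup also gives the other exact result in the main text of Adamczyk et al. (2024), which justifies clipping.

> **Proposition 1** (Adamczyk et al., 2024). Suppose $L\le Q^*\le U$, and let $B_CQ\doteq\max(\min(BQ,U),L)$. For every bounded $Q$, both $B_C^nQ$ and $B^nQ$ converge uniformly to $Q^*$.

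### 4.1 Extension to Continuous Spaces and Other Backups

The proof never needs an infimum or supremum to be attained. It therefore covers continuous spaces as written, without compactness or continuity assumptions. Adamczyk et al. (2024) also derive a sample-based variant, their Theorem 2, by combining Theorem 1 with concentration estimates. We do not revisit that sampling analysis.

Equation 1 enters only through order preservation and the rule for constant shifts. Like the classical proofs, ours therefore also applies to the un-regularized backup, in which a maximum over actions replaces the soft maximum.

## 5 Validation on Solvable Examples

The short argument loses nothing in the constants. Take two absorbing states and one action. Then $BQ=r+\gamma Q$ and $Q^*=Hr$, so

$$
Q^*-BQ=\gamma H\big(r-(1-\gamma)Q\big)=\gamma H\Delta .
$$

The lower bound is attained at the state with the smaller residual, and the upper bound at the other. The rewards are arbitrary, so no better bounds on $Q^*-BQ$ can be given in terms of $\gamma$, $\inf\Delta$ and $\sup\Delta$ alone.

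The use of boundedness is also necessary. Take $\mathcal S=\{0,1,2,\dots\}$, one action, transitions $s\mapsto s+1$, zero reward and $\gamma>0$. For $Q=0$, both bounds equal $Q^*=0$. The unbounded function $s\mapsto\gamma^{-s}$ solves Equation 2 as well, and it violates the upper bound.

## 6 Discussion

The double-sided bounds of soft $Q$-learning follow from one application of the Bellman equation. Compared with the original proof, this removes two cited theorems and an inductive lemma. Compared with the shortest classical routes, which are already brief, it removes an intermediate result and an auxiliary construction. The original route does explain something that ours does not: the gap $Q^*-Q$ is itself an optimal value function, and so can be learned. That structure is useful for transfer, but it is not needed to bound the gap.

## References

- J. Adamczyk, A. Arriojas, S. Tiomkin and R. V. Kulkarni (2023a). Utilizing prior solutions for reward shaping and composition in entropy-regularized reinforcement learning. *AAAI*. arXiv:2212.01174.
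- J. Adamczyk, S. Tiomkin and R. V. Kulkarni (2023b). Leveraging prior knowledge in reinforcement learning via double-sided bounds on the value function. arXiv:2302.09676.
- J. Adamczyk, V. Makarenko, S. Tiomkin and R. V. Kulkarni (2024). Boosting soft Q-learning by bounding. *Reinforcement Learning Conference*. arXiv:2406.18033.
- *Analysis of approximate linear programming solution to Markov decision problem with log barrier function* (2025). arXiv:2509.19800.
- D. P. Bertsekas (2012). *Dynamic Programming and Optimal Control*, Vol. II, 4th edition. Athena Scientific.
- D. Blackwell (1965). Discounted dynamic programming. *Annals of Mathematical Statistics* 36, 226–235.
- H. Cao, S. N. Cohen and Ł. Szpruch (2021). Identifiability in inverse reinforcement learning. *NeurIPS*.
- M. Geist, B. Scherrer and O. Pietquin (2019). A theory of regularized Markov decision processes. *ICML*. arXiv:1901.11275.
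- J. B. MacQueen (1966). A modified dynamic programming method for Markovian decision problems. *Journal of Mathematical Analysis and Applications* 14, 38–43.
- R. S. Palais (2007). A simple proof of the Banach contraction principle. *Journal of Fixed Point Theory and Applications* 2, 221–223.
- E. L. Porteus (1971). Some bounds for discounted sequential decision processes. *Management Science* 18, 7–11.
- M. L. Puterman (1994). *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley.

## A Proofs of Exact Results

We recall each statement before proving it. Since $r+\gamma\,\mathbb E_{s'\sim p}V(s')=BQ$, the theorem reads as follows.

> **Theorem 1.** For every bounded $Q$, with $\Delta=BQ-Q$,
> $$BQ+\gamma\,\frac{\inf\Delta}{1-\gamma}\;\le\;Q^*\;\le\;BQ+\gamma\,\frac{\sup\Delta}{1-\gamma}.$$

*Proof.* Let $\ell=\inf(Q^*-Q)$ and $u=\sup(Q^*-Q)$. Both are finite, and by definition

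$$
Q+\ell\;\le\;Q^*\;\le\;Q+u .
$$

Apply $B$ to all three terms. Every operation in Equation 1 preserves order. An added constant $c$ comes out as $\gamma c$, because $e^{\beta c}$ factors out of the inner expectation. Since $BQ^*=Q^*$, we obtain

$$
BQ+\gamma\ell\;\le\;Q^*\;\le\;BQ+\gamma u. \tag{4}
$$

Subtract $Q$, then take infima in the left inequality and suprema in the right:

$$
\inf\Delta+\gamma\ell\le\ell,\qquad u\le\sup\Delta+\gamma u .
$$

Hence $\ell\ge\inf\Delta/(1-\gamma)$ and $u\le\sup\Delta/(1-\gamma)$. Substituting these into Equation 4 proves the theorem. ∎

> **Proposition 1.** Suppose $L\le Q^*\le U$, and let $B_CQ=\max(\min(BQ,U),L)$. For every bounded $Q$, both $B_C^nQ$ and $B^nQ$ converge uniformly to $Q^*$.

*Proof.* Clipping a number to an interval containing $Q^*(s,a)$ cannot move it farther from $Q^*(s,a)$. Together with Equation 4, this gives

$$
\|B_CQ-Q^*\|\le\|BQ-Q^*\|\le\gamma\max(|\ell|,|u|)=\gamma\|Q-Q^*\|
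$$

for every bounded $Q$. After $n$ applications of either operator, the distance to $Q^*$ is therefore at most $\gamma^n\|Q-Q^*\|$, which tends to zero. ∎
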